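# Which Regularization Paths Are Possible for (PAC) Bayesian Prediction in Noisy Binary Classification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Ohannessian and Srebro found the worst limiting error of a PAC-Bayes rule at each value of its regularization parameter $\lambda$, using a different learning problem for each value. We ask which error curves one fixed problem can produce. We determine exactly which error levels can be reached together at any finite set of values of $\lambda$, and which nonincreasing curves are regularization paths. The answer is a scalar recursion, and it is the same for the empirical Bayes, profile and full Bayesian posteriors. For example, on a problem that is worst-case at one $\lambda$, regularizing less does no further harm. The characterization fails for two-part-code MDL, and it fails if the problem may depend on the sample size. Thus two equivalences that hold at every single $\lambda$ break down at two values. The main tool is a monotonicity formula, valid for every prior and source, that trades temperature against sample size.

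## 1 Introduction

Take a prior $\Pi$ over binary predictors and a sample $S$ of $m$ i.i.d. examples from an arbitrary source. Zhu, Ohannessian and Srebro (2026), henceforth ZOS, study the rule

$$\hat Q_\lambda(S)=\arg\min_{Q:\,L_S(Q)\le 1/2}\; mH(L_S(Q))+\lambda\,\mathrm{KL}(Q\|\Pi), \tag{1}$$

where $L_S$ is the training error and $H$ is the binary entropy. Suppose some competitor of bounded complexity has error $L^*$. They show that the worst limiting error of (1) is an explicit *tempering function* $\ell_\lambda(L^*)$. Zhu and Srebro (2025) had found the same function for $\mathrm{MDL}_\lambda$, which restricts (1) to point masses, sharpening the inconsistency theorem of Grünwald and Langford (2007). In both cases the answer is unchanged if the hard problem may depend on $m$.

The curve $\lambda\mapsto\ell_\lambda(L^*)$ is a supremum over problems, taken separately at each $\lambda$. Someone who varies $\lambda$ does so with the prior and source held fixed. This suggests two questions.

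- **(a)** Which curves can the limiting error of one problem trace? For instance, if we know how much Bayes ($\lambda=1$) overfits, how bad can a colder posterior be?
- **(b)** Do MDL and PAC-Bayes still agree when we compare whole curves? Do the per-instance and uniform worst cases?

We obtain the following answers.

- We characterize the joint worst case at any number of values of $\lambda$, through matching upper and lower bounds (Theorems 3.1 and 3.2, Corollary 3.3). The tempering function is the one-point case. The result also covers the profile and full Bayesian posteriors with noise level at most $1/2$.
- Both parts of (b) have a negative answer, already for two values of $\lambda$ (Theorem 4.1).

Besides the papers above, the closest work is that of Maurer, Mirzaei and Pontil (2026). They bound the test error of a Gibbs posterior through its training errors at higher temperatures on the same sample. By Theorem 4.1(2), no inequality involving only one sample size can give our characterization.

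Several ingredients of the proof are standard. Reading predictions from increments of the free energy is common in Bayesian learning theory (Watanabe, 2009) and in the cavity method (Aizenman, Sims and Starr, 2003). Poissonization is used as in diluted spin glasses (Franz and Leone, 2003). Integrating an inequality between two partial derivatives is a familiar device in percolation (Aizenman and Grimmett, 1991).

Section 2 fixes notation, Sections 3 and 4 state the results, and Section 5 explains the proofs. The appendices give them in full.

## 2 Formal Setup

All logarithms are natural, which leaves (1) unchanged. We assume $(h,x)\mapsto h(x)$ is jointly measurable. Write $L(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$, and let $L(Q)$ and $L_S(Q)$ be averages over $h\sim Q$. Put $\bar H(p)=H(\min\{p,1/2\})$. For two numbers, $\mathrm{KL}(p\|q)$ is the Bernoulli divergence.

Fix $L^*\in(0,1/2)$. Following ZOS, an *instance* is a pair $(\Pi,\mathcal D)$ for which some $Q^*$ has $L(Q^*)=L^*$ and $\mathrm{KL}(Q^*\|\Pi)$ at most ten bits. Our upper bound needs only finite divergence, and our constructions use at most one bit.

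The *three posterior rules* are (1), which ZOS identify with empirical Bayes, and the profile and full Bayesian posteriors:

$$d\hat Q^{\rm mod}_\lambda\propto e^{-m\bar H(L_S(h))/\lambda}\,d\Pi,\qquad d\hat Q^{\rm Bayes}_\lambda\propto\Big(\int_0^{1/2}P_\lambda(\eta)\,\eta^{mL_S(h)}(1-\eta)^{m-mL_S(h)}\,d\eta\Big)d\Pi .$$

Here $P_\lambda(\eta)=((1-\eta)^\lambda+\eta^\lambda)^{-m/\lambda}$ is the noise prior of ZOS. Unlike them, we restrict the noise level to $[0,1/2]$ in these two rules, so that a predictor is not rewarded for being consistently wrong. In (1), any measurable choice of minimizer is allowed, and the output is arbitrary if no feasible $Q$ has finite objective. From now on $\hat Q_\lambda$ denotes any one of the three rules.

**Definition 2.1 (Path and envelope).** The *path* of an instance and its nonincreasing *envelope* are

$$L_\infty(\lambda)=\liminf_{m\to\infty}\mathbb E\,L(\hat Q_\lambda(S)),\qquad L^{\rm env}(\lambda)=\max\Big\{L^*,\ \sup_{\mu\ge\lambda}L_\infty(\mu)\Big\}.$$

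**Definition 2.2 (Attainable errors).** A vector $(q_1,\dots,q_n)$ is *attainable* at $\lambda_1>\dots>\lambda_n>0$ if, for every $\varepsilon>0$, one instance has $L_\infty(\lambda_i)\ge q_i-\varepsilon$ for all $i$.

## 3 Characterizing PAC-Bayes Regularization Paths

We add a second argument to the function behind $\ell_\lambda$. For $v=(q,s)\in\Omega=[L^*,1]\times[1-L^*,1]$, put $w=(1-q)/s$ and

$$T_\lambda(q,s)=\min_{1-s\le p\le1}\Big\{\bar H(p)+\lambda s\,\mathrm{KL}\Big(\frac{1-p}{s}\Big\|\,w\Big)\Big\}. \tag{2}$$

This is the limiting objective, per example, of a large family of predictors with error $q$. They all fail on a common region of mass $1-s$, and elsewhere each is correct independently with probability $w$.

The competitor corresponds to $v_0=(L^*,1-L^*)$, for which $T_\lambda(v_0)=H(L^*)$. The tempering function $\ell_\lambda(L^*)$ is the solution $q$ of $T_\lambda(q,1)=H(L^*)$.

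**Definition 3.1 (Admissibility).** Let $\lambda_1>\dots>\lambda_n>0$ and $L^*=q_0\le q_1\le\dots\le q_n\le1$. The vector $(q_i)$ is *admissible* if there are $1-L^*=s_0\le s_1\le\dots\le s_n\le1$ with

$$T_{\lambda_i}(q_i,s_i)=T_{\lambda_i}(q_{i-1},s_{i-1}),\qquad i=1,\dots,n. \tag{3}$$

A nonincreasing curve $q:(0,\infty)\to[L^*,1]$ is admissible if each of its finite restrictions is.

Equation (3) determines $s_i$ uniquely from $s_{i-1}$. As $\lambda$ decreases, each rise in the error forces a rise in $s$, and the only constraint is that $s$ cannot pass $1$.

**Theorem 3.1 (Path Upper Bound).** For every instance and each posterior rule, $L^{\rm env}$ is admissible. More generally, every vector $L^*\le q_1\le\dots\le q_n$ with $q_i\le L^{\rm env}(\lambda_i)$ is admissible.

**Theorem 3.2 (Path Lower Bound).** For every admissible curve $q$ there is a single instance, with a discrete prior, on which

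$$\lim_{m\to\infty}\mathbb E\,L(\hat Q_\lambda(S))=q(\lambda)$$

at every continuity point $\lambda$ of $q$. This holds for all three posterior rules and for $\mathrm{MDL}_\lambda$.

In particular, a continuous nonincreasing curve with values in $[L^*,1]$ is a path if and only if it is admissible.

**Corollary 3.3 (Joint Worst Case).** For each posterior rule, $(q_1,\dots,q_n)$ is attainable if and only if the vector of running maxima $\max\{L^*,q_1,\dots,q_i\}$ is admissible.

For $n=1$ this says $q_1\le\ell_{\lambda_1}(L^*)$. For $n=2$ it gives a *conditional tempering function*. Given $q_1\in[L^*,\ell_{\lambda_1}(L^*)]$, the largest attainable $q_2$ is found by solving

$$T_{\lambda_1}(q_1,s)=H(L^*),\qquad\text{then}\qquad T_{\lambda_2}(q_2,1)=T_{\lambda_2}(q_1,s). \tag{4}$$

For example, at $L^*=0.1$ we have $\ell_1\approx0.28$ and $\ell_{1/2}\approx0.48$. If Bayes has limiting error $0.25$, then (4) caps the limiting error at $\lambda=1/2$ at about $0.32$.

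The endpoints of (4) show that worst-case instances are rigid.

- If $q_1=\ell_{\lambda_1}(L^*)$, then $s=1$ and $q_2=q_1$. Once a problem overfits maximally, less regularization does no further harm.
- If $q_2=\ell_{\lambda_2}(L^*)$, then $q_1=L^*$, by Lemma A.2. A problem that overfits maximally has no excess limiting error at any larger $\lambda$.

The recursion also bounds the total overfitting along a path.

**Corollary 3.4.** For every instance and each posterior rule,

$$\int_0^\infty\big(L^{\rm env}(\lambda)-L^*\big)\,d\lambda\le H(L^*).$$

The constant $1$ in front of $H(L^*)$ is optimal as $L^*\to0$.

The same integral diverges for the tempering function. Indeed, for $\lambda>1$ and $q\le 1/2$, $T_\lambda(q,1)$ is the Rényi entropy of order $\lambda/(\lambda-1)$. Expanding it around order one gives $\ell_\lambda(L^*)-L^*\sim\frac{L^*(1-L^*)}{2\lambda}\ln\frac{1-L^*}{L^*}$.

## 4 Separating MDL from PAC-Bayes

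At a single $\lambda$, the worst case is the same for MDL and PAC-Bayes, and the same per instance and uniformly. Neither equivalence extends to pairs.

**Theorem 4.1 (Separations).** Let $\lambda_1>1$ and $0<\lambda_2<\lambda_1$. There is $q_2>\ell_{\lambda_1}(L^*)$ such that the inadmissible pair $(\ell_{\lambda_1}(L^*),q_2)$ is

1. attainable by $\mathrm{MDL}_\lambda$;
2. attainable by each posterior rule if the instance may depend on $m$.

By Theorem 3.2, MDL can reproduce every admissible curve. Part (1) shows that it can also do strictly worse. So averaging over predictors gives some protection against overfitting that selecting one predictor does not, although no single value of $\lambda$ reveals it.

## 5 Overview of the Upper and Lower Bound Proofs

### 5.1 Upper Bound

Suppose the limiting error at $\lambda_1$ exceeds $q$. Then the predictors with error at least $q$ must have a competitive free energy at all large sample sizes. We match this free energy to that of a model family $(q,s)$.

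The monotonicity formula (Lemma B.1) says that these predictors do at least as well as the model family at every lower temperature, *at a suitably smaller sample size*. A fixed instance meets that sample size too. Any worse predictors that take over at $\lambda_2$ must therefore beat the model family. Iterating gives (3).

### 5.2 Lower Bound

We put one model family into the prior for each rational $\lambda$. Two families can exchange rank only once as $\lambda$ varies (Lemma A.2), so the ties in (3) make each family win where intended.

> **Comparison with earlier constructions.** The bad predictors of ZOS err independently, which is the case $s=1$. Once such a family wins, no family with larger error can displace it. We couple errors through a latent variable, as Grünwald and Langford do with their easy and hard examples. Their bad predictors share a region where all are right, while ours share one where all are wrong.

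For Theorem 4.1(1) we use a two-level family, in the spirit of Derrida's (1985) generalized random energy model. Its two levels are balanced at $\lambda_1$ and unbalanced at $\lambda_2$. MDL pays for the imbalance because it must name one predictor.

## 6 Summary

Recursion (3) gives the exact joint worst case of the three posterior rules along the regularization path. Two problems remain open. We determine a non-monotone path only through its envelope, so we do not know which dips below the envelope can occur. We also do not know the exact attainable set of MDL.

## Appendix A. The Objective and the Free Energy

Let $\mathcal C$ be the set of nonnegative, nondecreasing, 1-Lipschitz functions on $[0,\infty)$, extended to $\infty$ by their limits. For $F\in\mathcal C$ define

$$T_\lambda[F]=\lambda\min_{\beta\in[0,\infty]}\{g_\lambda(\beta)+F(\beta)\},\qquad g_\lambda(\beta)=\tfrac1\lambda\ln(1+e^{-\lambda\beta}).$$

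Differentiation gives

$$T_\lambda[\beta\mapsto\beta p]=\bar H(p). \tag{5}$$

We often use the following *grid property*. For given $\lambda,\varepsilon>0$, one finite grid of finite values of $\beta$ computes $T_\lambda[F]$ within $\varepsilon$ for all $F\in\mathcal C$. To see this, round $\beta$ down to the grid. This does not increase $F$, and it increases $g_\lambda$ arbitrarily little because $g_\lambda$ decreases continuously to $0$.

Throughout, $c=e^\beta-1$ and $\psi(z)=\ln(1+z)-\frac z{1+z}$. For $v=(q,s)\in\Omega$ let

$$F_v(\beta)=\beta-s\ln(1+cw)=\min_{1-s\le p\le1}\Big\{\beta p+s\,\mathrm{KL}\Big(\frac{1-p}s\Big\|\,w\Big)\Big\}.$$

Then $F_v\in\mathcal C$, and (5) gives $T_\lambda(v)=T_\lambda[F_v]$. The partial derivatives satisfy

$$\partial_qF_v=\frac c{1+cw},\qquad\partial_sF_v=-\psi(cw),\qquad\partial_\beta F_v\ge1-s. \tag{6}$$

**Lemma A.1.** $T_\lambda(q,s)$ is continuous on $\Omega$, nondecreasing in $\lambda$ and $q$, and nonincreasing in $s$. Monotonicity in $q$ and $s$ is strict wherever $T_\lambda<\ln2$.

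*Proof.* Continuity follows from the grid property, and monotonicity from (2) and (6). If $T_\lambda(v)<\ln2$, then $q<1$ and any minimizing $\beta$ is positive. For finite $\beta$, strictness follows from (6). The value $\beta=\infty$ can occur only if $s=1$, and then $F_v(\infty)=-\ln(1-q)$ is strictly increasing in $q$. ∎

By monotonicity in $\lambda$ and induction, both sides of (3) are always at most $H(L^*)<\ln2$. Hence $s_i$ is unique, and $q_i=q_{i-1}$ forces $s_i=s_{i-1}$.

**Lemma A.2 (Single crossing).** Let $F,G\in\mathcal C$ satisfy $T_\lambda[F]\le T_\lambda[G]$ and $T_\lambda[F]<\ln2$. Let $0<\mu<\lambda$.

1. Suppose that $F(\beta)\le G(\beta)$ at any $\beta>0$ implies $F\le G$ on $[\beta,\infty]$. Then $T_\mu[F]\le T_\mu[G]$.
2. If $F=F_{(q',s')}$ and $G=F_{(q,s)}$ with $q'>q$, then $T_\mu[F]<T_\mu[G]$.

*Proof.* Let $\beta_0\in(0,\infty]$ minimize $g_\lambda+F$, and let $\beta_1$ minimize $g_\mu+G$. The hypothesis gives $F(\beta_0)\le G(\beta_0)$. The function $d=g_\mu-g_\lambda$ has $d'<0$ on $(0,\infty)$.

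If $\beta_1<\beta_0$, then

$$g_\mu(\beta_0)+F(\beta_0)=d(\beta_0)+T_\lambda[F]/\lambda<d(\beta_1)+g_\lambda(\beta_1)+G(\beta_1)=T_\mu[G]/\lambda,$$

which proves both parts. If $\beta_1\ge\beta_0$, part (1) follows from $F(\beta_1)\le G(\beta_1)$.

For part (2) with $\beta_1\ge\beta_0$, Lemma A.1 forces $s<s'$. So $G(\infty)=\infty$ and $\beta_1$ is finite. The derivative

$$\frac{d}{dc}(G-F)=\Big(\frac1{1-q'}+\frac c{s'}\Big)^{-1}-\Big(\frac1{1-q}+\frac cs\Big)^{-1}$$

is negative at $c=0$ and changes sign at most once. Since $G-F$ vanishes at $0$ and is nonnegative at $\beta_0$, it is positive after $\beta_0$. This settles $\beta_1>\beta_0$.

If $\beta_1=\beta_0$, we have $T_\mu[F]\le T_\mu[G]$. Equality would make $\beta_0$ an interior minimizer of both $g_\lambda+F$ and $g_\mu+F$, contradicting $d'(\beta_0)\ne0$. ∎

Part (2) has the following consequence for $v'=(q',s')$ and $v=(q,s)$. If $q'>q$ and $T_\lambda(v')=T_\lambda(v)<\ln2$, then

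$$T_\nu(v')<T_\nu(v)\ \text{ for }\nu<\lambda,\qquad T_\nu(v')\ge T_\nu(v)\ \text{ for }\nu>\lambda. \tag{7}$$

For a set $A$ of predictors with $\Pi(A)>0$, define the free energy

$$f_A(\beta)=-\frac1m\ln\int_Ae^{-m\beta L_S(h)}\,d\Pi(h),$$

which lies in $\mathcal C$. By the Gibbs variational formula and (5),

$$j_A(\lambda):=T_\lambda[f_A]=\inf_{Q(A)=1}\Big\{\bar H(L_S(Q))+\frac\lambda m\mathrm{KL}(Q\|\Pi)\Big\}. \tag{8}$$

We drop the subscript when $A$ is the whole space.

**Lemma A.3 (Localization).** For $\lambda,\delta>0$ there is a sequence $\varepsilon_m\to0$, independent of the instance, with the following property. Whenever $j(\lambda)<\ln2$ and $j_A(\lambda)\ge j(\lambda)+\delta$, each posterior rule has $\hat Q_\lambda(A)\le\varepsilon_m$.

*Proof.* Since $j<\ln2$, rule (1) attains the infimum $j$ in (8). Let $a=\hat Q_\lambda(A)$, and split $\hat Q_\lambda$ into its conditional laws on $A$ and $A^c$. Concavity of $\bar H$ and the chain rule for KL give

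$$j\ge aj_A+(1-a)j-\lambda H(a)/m.$$

Hence $a\le\lambda\ln2/(m\delta)$.

For the profile posterior, let $Y_A=\int_Ae^{-m\bar H(L_S(h))/\lambda}\,d\Pi$. Then

$$e^{-mj_A/\lambda}\le Y_A\le(m+1)\,e^{-mj_A/\lambda}.$$

The first inequality follows from (5). For the second, take $Q$ in (8) to be $\Pi$ conditioned on each level set of $L_S$ in $A$. So $\hat Q^{\rm mod}_\lambda(A)\le(m+1)e^{-m\delta/\lambda}$.

For the Bayesian posterior, substitute $\eta=1/(1+e^\beta)$. The weight of a predictor with training error $p$ becomes

$$\int_0^\infty e^{-m(g_\lambda(\beta)+\beta p)}\,\eta(1-\eta)\,d\beta\ \le\ e^{-m\bar H(p)/\lambda}.$$

For $p\in\{0,\frac1m,\dots,1\}$, the 1-Lipschitz function $g_\lambda(\beta)+\beta p$ comes within $1/(\lambda m)$ of its infimum at some $\beta\le(\ln m)/\lambda$. Integrating over the next interval of length $1/m$ bounds the weight below by $C_\lambda m^{-1-1/\lambda}e^{-m\bar H(p)/\lambda}$, with $C_\lambda>0$. The Bayesian and profile posteriors therefore agree up to a polynomial factor. ∎

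## Appendix B. Upper Bounds

### B.1 The Monotonicity Formula

Let $\Pi(A)>0$. For i.i.d. examples $(x_t,y_t)$ and an independent $N\sim\mathrm{Poisson}(n)$, put

$$Z_k=\int_A\prod_{t\le k}\big(1+c\,\mathbf 1\{h(x_t)=y_t\}\big)\,d\Pi(h),\qquad\Phi(n,c)=\mathbb E\ln Z_N.$$

Also let $F_A(\beta)=\liminf_m\mathbb Ef_A(\beta)$, which lies in $\mathcal C$.

**Lemma B.1.** Let $v=(q,s)\in\Omega$ with $q<1$, and suppose $L(h)\ge q$ on $A$. For every $K>0$, the function

$$\Phi(n,c)-ns\ln(1+cw)$$

is nondecreasing in $c>0$ along the curve $n=K/\psi(cw)$. Consequently, $(F_v(\beta)-F_A(\beta))/\psi(cw)$ is nondecreasing in $\beta>0$.

*Proof.* **Two derivatives.** Normalize the integrand of $Z_k$ to a probability measure on $A$. Let $W_k$ be the probability under this measure that $h(x_{k+1})=y_{k+1}$. Then $\mathbb EW_k\le1-q$ and $Z_{k+1}=Z_k(1+cW_k)$. The product rule and exchangeability give

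$$\partial_c\,\mathbb E\ln Z_{k+1}=(k+1)\,\mathbb E\frac{W_k}{1+cW_k}.$$

Both $\mathbb E\ln Z_k$ and its derivative are $O(k)$, so the Poisson series can be differentiated term by term. With $\zeta=cW_N$,

$$\partial_n\Phi=\mathbb E\ln(1+\zeta),\qquad\frac cn\,\partial_c\Phi=\mathbb E\frac\zeta{1+\zeta},\qquad\mathbb E\zeta\le c(1-q). \tag{9}$$

**A scalar inequality.** Let $z_0=cw$, and define

$$\alpha=\frac{z_0\psi'(z_0)}{\psi(z_0)}=\frac{z_0^2}{(1+z_0)^2\,\psi(z_0)},\qquad\gamma=\frac\alpha{1+z_0}-\frac1{(1+z_0)^2},$$

$$R(z)=\frac z{1+z}-\alpha\ln(1+z)+\gamma z.$$

Substitution gives $R(0)=R(z_0)=R'(z_0)=0$. By Rolle's theorem, $R'$ also vanishes at some $z_1\in(0,z_0)$. In the variable $u=1/(1+z)$,

$$R'(z)=u^2-\alpha u+\gamma=\Big(u-\frac1{1+z_0}\Big)\Big(u-\frac1{1+z_1}\Big).$$

Thus $\gamma>0$. Moreover, $R$ increases on $[0,z_1]$, decreases on $[z_1,z_0]$, and increases afterwards. So $R\ge0$ on $[0,\infty)$.

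**Integration.** Let $\mathcal L=\frac cn\partial_c-\alpha\,\partial_n$. By (9) and $R\ge0$,

$$\mathcal L\Phi\ge-\gamma\,\mathbb E\zeta\ge-\gamma c(1-q).$$

For $\Phi^*=ns\ln(1+cw)$, the identity $R(z_0)=0$ gives

$$\mathcal L\Phi^*=-\gamma sz_0=-\gamma c(1-q).$$

Along the curve we have $dn/dc=-\alpha n/c$. The total derivative of $\Phi-\Phi^*$ is therefore $\frac nc\mathcal L(\Phi-\Phi^*)\ge0$.

**Removing the Poisson variable.** Adding an example changes $\ln Z_k$ by at most $\beta$. So $\Phi(n,c)=\mathbb E\ln Z_{\lfloor n\rfloor}+O(\sqrt n)$ for fixed $c$. Since $\ln Z_m=m(\beta-f_A(\beta))$, we get

$$\limsup_{n\to\infty}\frac{\Phi-\Phi^*}{n}=F_v(\beta)-F_A(\beta).$$

Dividing the first assertion by $K$ and taking the limit superior as $K\to\infty$ proves the second. ∎

### B.2 Proof of Theorem 3.1

Write $J_A(\lambda)=T_\lambda[F_A]$, and write $J$ for the whole space. Clearly $J\le J_A$. Also $J\le H(L^*)$, because $\mathbb Ef(\beta)\le\beta L^*+\mathrm{KL}(Q^*\|\Pi)/m$.

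**Lemma B.2.** Suppose $L_\infty(\mu)>q\ge L^*$, and let $A=\{h:L(h)\ge q\}$. Then $\Pi(A)>0$ and

$$T_\mu(q,1)\le J_A(\mu)=J(\mu).$$

*Proof.* Changing one example changes any free energy at $\beta$ by at most $\beta/m$, so its variance is at most $\beta^2/m$. By the grid property, $j(\mu)-T_\mu[\mathbb Ef]\to0$ in probability. In particular, with probability tending to one, $j(\mu)<\ln2$ and $\hat Q_\mu\ll\Pi$.

Since $L(Q)\le q+Q(A)$, we have $\liminf_m\mathbb E\hat Q_\mu(A)>0$. Hence $\Pi(A)>0$, and as above $j_A(\mu)-T_\mu[\mathbb Ef_A]\to0$ in probability.

Suppose the nonnegative difference $T_\mu[\mathbb Ef_A]-T_\mu[\mathbb Ef]$ stayed away from zero along a subsequence. Lemma A.3 would give $\mathbb E\hat Q_\mu(A)\to0$ along it, a contradiction. So the difference tends to zero. By the grid property, $\liminf_m$ commutes with $T_\mu[\cdot]$, and thus $J_A(\mu)=J(\mu)$.

Finally, Jensen's inequality gives $\mathbb Ef_A(\beta)\ge-\ln(1-q+qe^{-\beta})=F_{(q,1)}(\beta)$. ∎

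Call $v\in\Omega$ *dominated* if $J(\nu)\le T_\nu(v)$ for all $\nu>0$. The dominated pairs form a closed set containing $v_0$. We construct dominated pairs $v_i=(q_i,s_i)$ satisfying (3), by induction on $i$.

If $q_i=q_{i-1}$, take $v_i=v_{i-1}$. Otherwise fix $q\in(q_{i-1},q_i)$. There is $\mu\ge\lambda_i$ with $L_\infty(\mu)>q$. For $A=\{L\ge q\}$, Lemma B.2 gives

$$T_\mu(q,1)\le J_A(\mu)=J(\mu)\le T_\mu(v_{i-1})\le T_\mu(q,s_{i-1}).$$

Choose $s'\in[s_{i-1},1]$ with $T_\mu(q,s')=J_A(\mu)$. By Lemma B.1, the functions $F_A$ and $F_{(q,s')}$ satisfy the hypothesis of Lemma A.2(1). Therefore

$$J(\nu)\le J_A(\nu)\le T_\nu(q,s')\qquad\text{for all }\nu\le\mu. \tag{10}$$

Lemma A.2(2) gives $T_{\lambda_i}(q,s')\le T_{\lambda_i}(v_{i-1})$. So some $s\in[s_{i-1},s']$ satisfies

$$T_{\lambda_i}(q,s)=T_{\lambda_i}(v_{i-1}).$$

The pair $(q,s)$ is dominated. For $\nu\le\mu$ this follows from (10) and $s\le s'$. For $\nu>\mu$, (7) gives $T_\nu(q,s)\ge T_\nu(v_{i-1})\ge J(\nu)$.

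Now let $q\uparrow q_i$, and take $s_i$ to be a limit point of the corresponding values $s$. Then $v_i$ is dominated and satisfies (3). ∎

### B.3 Proof of Corollary 3.4

We claim that (3) implies

$$\lambda_i(q_i-q_{i-1})\le H(s_{i-1})-H(s_i). \tag{11}$$

Suppose not, and write $\lambda=\lambda_i$. On $[s_{i-1},s_i]$ put

$$q(s)=q_{i-1}+\frac{H(s_{i-1})-H(s)}{\lambda}<q_i,\qquad t(s)=T_\lambda(q(s),s).$$

At an interior point $s$, let $\beta<\infty$ minimize $g_\lambda+F_{(q(s),s)}$. Use the same $\beta$ to bound $t$ from above just left of $s$. By (6), the lower left Dini derivative of $t/\lambda$ is at least

$$\frac c{1+cw}\cdot\frac1\lambda\ln\frac s{1-s}-\psi(cw).$$

This vanishes if $\beta=0$. If $\beta>0$, stationarity gives $1/(1+e^{\lambda\beta})=\partial_\beta F\ge1-s$, so $\frac1\lambda\ln\frac s{1-s}\ge\beta$. Also $(1+cw)\psi(cw)\le cw\ln(1+cw)\le c\beta$. So the Dini derivative is nonnegative, and the continuous function $t$ is nondecreasing. This yields $T_\lambda(q(s_i),s_i)\ge T_\lambda(q_i,s_i)$, contradicting Lemma A.1.

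Sum (11) with $q_i=L^{\rm env}(\lambda_i)$ and $\lambda_{n+1}=0$:

$$\sum_i(\lambda_i-\lambda_{i+1})(q_i-L^*)\le H(L^*).$$

These are the lower Riemann sums of a nonincreasing function, so the bound follows.

For optimality, apply Lemma C.1 below with $V=\{v_0,(\ell_1(L^*),1)\}$. The path equals $\ell_1(L^*)=1-e^{-H(L^*)}$ on $(0,1)$. Its area is $(1-o(1))H(L^*)$ as $L^*\to0$. ∎

## Appendix C. Lower Bounds

**Lemma C.1.** Let $V\subset\Omega$ be countable and contain $v_0$. There is an instance with a discrete prior such that the following holds for every $\lambda$. All limit points of $\mathbb EL(\hat Q_\lambda)$ lie between the smallest and largest first coordinates of the minimizers of $T_\lambda$ over the closure $\overline V$. The same is true for $\mathrm{MDL}_\lambda$.

*Proof.* **The instance.** Independently draw $y\sim\mathrm{Ber}(1/2)$, $U\sim\mathrm{Unif}[0,1]$, and $\xi_{v,k}\sim\mathrm{Ber}((1-q)/s)$ for $v=(q,s)\in V$ and $k\ge1$. Set $x[v,k]=y$ if $U\le s$ and $\xi_{v,k}=1$, and $x[v,k]=1-y$ otherwise. The predictor $h_{v,k}(x)=x[v,k]$ has error $q$.

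Let $\Pi(h_{v,k})=a_vb_k$, where $a$ and $b$ are positive probability vectors with $a_{v_0}\ge1/2$ and $b_k\propto1/(k\ln^2(k+1))$. The competitor is $\Pi$ conditioned on the family $v_0$.

Let $n_s$ count the examples with $U\le s$. By Glivenko–Cantelli, $\Delta=\sup_s|n_s/m-s|\to0$.

**Each family achieves $T_\lambda(v)$.** Let $p$ attain (2), and put $\tilde w=(1-p)/s$. Given the values of $U$, the numbers of correct predictions of $h_{v,1},h_{v,2},\dots$ are i.i.d. $\mathrm{Bin}(n_s,w)$. Each equals $\lfloor n_s\tilde w\rfloor$ with probability $\exp(-n_s\mathrm{KL}(\tilde w\|w)-o(m))$. The first such index $k$ therefore has $\ln k\le ms\,\mathrm{KL}(\tilde w\|w)+o_P(m)$, and

$$\bar H(L_S(h_{v,k}))+\frac\lambda m\ln\frac1{\Pi(h_{v,k})}\le T_\lambda(v)+o_P(1). \tag{12}$$

Thus both $j(\lambda)$ and the optimal MDL objective per example are at most $\min_{\overline V}T_\lambda+o_P(1)$. This minimum is at most $H(L^*)$.

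**No union of families does better.** For nonempty $B\subset V$, let $A$ be the union of its families. Then

$$\mathbb E\big[e^{-mf_A(\beta)}\,\big|\,U_1,\dots,U_m\big]=\sum_{v\in B}a_v\,e^{-m\beta}(1+cw)^{n_s}\le\exp\Big(-m\inf_{v\in B}F_v(\beta)+m\beta\Delta\Big).$$

Markov's inequality and the grid property give $j_A(\lambda)\ge\inf_BT_\lambda-o_P(1)$.

**Conclusion.** Let $B$ consist of the pairs whose first coordinate is at distance at least $\varepsilon$ from the interval in the statement. By compactness, $\inf_BT_\lambda>\min_{\overline V}T_\lambda$. Lemma A.3 gives $\hat Q_\lambda(A)\to0$ in probability. MDL also avoids $A$ with probability tending to one, since by (8) every point mass in $A$ has objective at least $j_A(\lambda)$. ∎

For any solution $v_0,\dots,v_n$ of (3), property (7) shows that $k\mapsto T_{\lambda_i}(v_k)$ is nonincreasing up to $k=i$ and nondecreasing afterwards. Hence

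$$T_{\lambda_i}(v_i)=\min_{0\le k\le n}T_{\lambda_i}(v_k). \tag{13}$$

### C.1 Proof of Theorem 3.2

Exhaust the positive rationals by increasing finite sets, and solve (3) on each. Along a diagonal subsequence, the solutions converge to pairs $v(\mu)=(q(\mu),s(\mu))$ for all rational $\mu$. Let $V$ consist of these pairs and $v_0$. By (13) and continuity, $v(\mu)$ minimizes $T_\mu$ over $\overline V$.

Let $v'=(q',s')$ minimize $T_\lambda$ over $\overline V$. If $q'>q(\mu)$ for a rational $\mu<\lambda$, then Lemma A.2(2) gives $T_\mu(v')<T_\mu(v(\mu))$, which is impossible. If $q'<q(\mu)$ for a rational $\mu>\lambda$, it gives $T_\lambda(v(\mu))<T_\lambda(v')$, which is also impossible. So $q'=q(\lambda)$ whenever $\lambda$ is a continuity point, and Lemma C.1 applies. ∎

### C.2 Proof of Corollary 3.3

Let $\bar q_i$ denote the running maxima. If $(q_i)$ is attainable, Theorem 3.1 shows that $(\max\{L^*,\bar q_i-\varepsilon\})_i$ is admissible for every $\varepsilon>0$. Compactness and continuity let us take $\varepsilon\to0$.

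Conversely, let $v_i=(\bar q_i,s_i)$ solve (3). Discard the indices with $\bar q_i=L^*$, since all predictors in Lemma C.1 have error at least $L^*$. Put $v_0'=v_0$ and $v_i'=(\bar q_i-\varepsilon_i,s_i)$, with small $\varepsilon_i\in(0,\varepsilon)$.

By Lemma A.1 and (13), $T_{\lambda_i}(v_i')<T_{\lambda_i}(v_k)$ for all $k<i$. Choosing $\varepsilon_n,\varepsilon_{n-1},\dots$ in turn, each small enough, we get $T_{\lambda_i}(v_i')<T_{\lambda_i}(v_k')$ for all $k<i$. Every minimizer at $\lambda_i$ over $V=\{v_k'\}$ then has first coordinate at least $\bar q_i-\varepsilon$. Lemma C.1 finishes the proof. ∎

## Appendix D. Separations (Proof of Theorem 4.1)

Write $\ell=\ell_{\lambda_1}(L^*)$, which is below $1/2$, and let $q\in(L^*,\ell]$. The unique minimizer $p_\lambda$ of $\bar H(p)+\lambda\,\mathrm{KL}(p\|q)$ is $0$ for $\lambda\le1$. For $\lambda>1$ it is $\big(1+(\frac{1-q}q)^{\lambda/(\lambda-1)}\big)^{-1}$. So $p_{\lambda_2}<p_{\lambda_1}<q$. Put $\kappa=\mathrm{KL}(p_{\lambda_1}\|q)$.

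For each part we build a family of predictors with error $q$ and total prior mass $1/4$. Its best objective per example will satisfy two bounds:

- at $\lambda_1$, it is at most $T_{\lambda_1}(q,1)+o_P(1)$;
- at $\lambda_2$, it is at least $\tilde T(q)-o_P(1)$, where $\tilde T$ is continuous and $\tilde T(q)>T_{\lambda_2}(q,1)$.

These bounds suffice. By (7), $T_{\lambda_2}(\ell,1)<H(L^*)$, so we can fix $q_2>\ell$ with

$$T_{\lambda_2}(q_2,1)<\min\{\tilde T(\ell),H(L^*)\}.$$

Take $q<\ell$ close enough to $\ell$ that $T_{\lambda_2}(q_2,1)<\tilde T(q)$. Add a predictor of error $L^*$ with mass $1/2$, and the family $(q_2,1)$ of Lemma C.1 with mass $1/4$. All predictors are coordinates of $x$, as before.

At $\lambda_1$ the good predictor loses, since $T_{\lambda_1}(q,1)<H(L^*)$. The limiting error is therefore at least $q$. At $\lambda_2$, (12) shows that the family $(q_2,1)$ beats both alternatives, so the limiting error is $q_2$. For the posterior rules, these two conclusions use Lemma A.3. Letting $q\uparrow\ell$ proves the theorem. It remains to build the two families.

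### D.1 The Family for Part (1)

Let $r(p)=\mathrm{KL}(\frac p2\|\frac q2)/\mathrm{KL}(p\|q)$ for $p\in[0,q)$. The numerator and denominator both vanish to second order at $q$. The ratio of their second derivatives is $(1-p)/(2-p)$, which is strictly decreasing. Applying the monotone form of l'Hôpital's rule twice shows that $r$ is strictly decreasing, with values in $(0,1/2]$. Put $\rho=r(p_{\lambda_1})$.

At each level $n\ge1$, create $\lceil e^{\rho n}\rceil$ groups, each with $\lceil e^{(1-\rho)n}\rceil$ predictors. Give each predictor prior mass proportional to $n^{-2}e^{-n}$. On each example, each group *fails* independently with probability $q/2$, and then all its members err. Otherwise its members err independently with probability $q/(2-q)$. Every predictor has error $q$.

The *type* of a predictor is $(a,p)$, where $a$ is its group's failure frequency on $S$ and $p\ge a$ is its training error. The large deviation rates of $a$ and of $(a,p)$ are

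$$I_1(a)=\mathrm{KL}(a\|q/2),\qquad I(a,p)=\mathrm{KL}(p\|q)+p\,\mathrm{KL}(a/p\,\|\,1/2).$$

**The bound at $\lambda_1$.** The type $(p_{\lambda_1}/2,p_{\lambda_1})$ has $I=\kappa$ and $I_1=\rho\kappa$. Fix $\delta>0$ and take $n=\lceil m(\kappa+\delta)\rceil$. Up to rounding, each group has the required failure frequency with probability $e^{-m\rho\kappa-o(m)}$. So one such group exists with probability tending to one.

Given that group's failures, its members independently have the required type with probability $e^{-m(1-\rho)\kappa-o(m)}$. So one such member exists with probability tending to one. Its objective per example is $T_{\lambda_1}(q,1)+\lambda_1\delta+o(1)$, and $\delta$ is arbitrary.

**The bound at $\lambda_2$.** Define

$$\tilde T(q)=\min_{0\le a\le p\le1}\big\{\bar H(p)+\lambda_2\max\{I(a,p),\,I_1(a)/\rho\}\big\}.$$

This is continuous in $q$ and at most $H(q)<1$. Levels $n>m/\lambda_2$ have objective at least $1-o(1)$ per example. For the remaining levels, take a union bound over levels, types, groups and members. With probability tending to one, every predictor at every such level satisfies

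$$mI_1(a)\le\rho n+\sqrt m,\qquad mI(a,p)\le n+\sqrt m.$$

Its objective per example is then at least $\tilde T(q)-o(1)$.

Clearly $\tilde T(q)\ge T_{\lambda_2}(q,1)$. Equality would require $p=p_{\lambda_2}$, $a=p/2$ and $I_1\le\rho I$. That would give $r(p_{\lambda_2})\le r(p_{\lambda_1})$, which is false.

### D.2 The Family for Part (2)

At sample size $m$, let $A$ consist of $\lceil e^{m\kappa+\sqrt m}\rceil$ equally weighted predictors that err independently with probability $q$. By the same binomial estimates, their smallest training error tends to $p_{\lambda_1}$ in probability. A point mass on the best one gives the bound at $\lambda_1$.

For $\lambda_2$ we use the PAC-Bayes inequality (Seeger, 2002). With probability at least $1-\delta$, every $Q$ satisfies

$$m\,\mathrm{KL}(L_S(Q)\|L(Q))\le\mathrm{KL}(Q\|\Pi)+\ln\frac{m+1}\delta.$$

Take $\delta=1/m$. Every $Q$ supported on $A$ has $L(Q)=q$ and $L_S(Q)\ge p_{\lambda_1}-o_P(1)$. Hence $j_A(\lambda_2)\ge\tilde T(q)-o_P(1)$, where now

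$$\tilde T(q)=\min_{p\ge p_{\lambda_1}}\{\bar H(p)+\lambda_2\,\mathrm{KL}(p\|q)\}.$$

This is continuous in $q$. It exceeds $T_{\lambda_2}(q,1)$ because the unique unconstrained minimizer $p_{\lambda_2}$ is excluded. ∎
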